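\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,hyperref}
\usepackage[numbers]{natbib}
\newtheorem{lem}{Lemma}[section]
\newtheorem{lemma}[lem]{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Optimal broadcasting when messages may be lost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message can fail because its addressee is down, or because it is lost on the way, and a sender who hears nothing cannot tell which has happened. Grinshpon and Gurel-Gurevich found the optimal broadcasting time when only the first kind of fault occurs. What is the price of the second?

We consider a synchronous complete network of $N$ nodes. Independently, each node works with probability $p$ and each message gets through with probability $r$, where $p$ and $0<r<1$ are fixed and known. Senders are not notified of failures. In one step, an informed node may send one message of any length and receive any number of messages. For $0<p<1$ we show that the optimal time to inform all working nodes with high probability is
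$\big(\frac{1}{\log(1+pr)}+\frac{1-p}{-p\log(1-r)}\big)\log N+O(\log\log N)$.
For $p=1$ we also find the second order term: the optimal time is
$\frac{\log N}{\log(1+r)}+(1+o(1))\big(\frac{1}{\log(1+r)}+\frac{1}{-\log(1-r)}\big)\log\log N$.
\end{abstract}

\section{Introduction and results}

One node in a complete network of $N$ nodes holds a piece of information. Each of the others is \emph{active} with probability $p$, independently, and every informed node may send one message per step. Grinshpon and Gurel-Gurevich \cite{GG} proved that the best algorithm informs all active nodes in $(1+o(1))\frac{\log N}{\log(1+p)}$ steps, which is the time a branching process needs to grow to size $N$. They also remarked that the \emph{naive algorithm}, which sends every message to a random node, has the same running time whether it is the nodes or the transmissions that are faulty. We ask whether the best algorithm is equally indifferent to the kind of fault, and what happens when both kinds are present.

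Let each message be \emph{lost} with probability $1-r$, independently and without notice to the sender. Otherwise we keep the model of \cite{GG}. In particular, messages may carry any additional information, and there is no limit on the number of messages a node receives in a step. Throughout, $p$ and $r$ are fixed and known to the nodes, and implied constants may depend on them.

We start with the case where both kinds of fault occur. In the \emph{roll call algorithm}, after a naive first phase, the nodes spend $O(\log\log N)$ steps finding out who around them has been informed. They then share out evenly the work of calling those who have not been heard from. Put
$$\tau=\left(\frac{1}{\log(1+pr)}+\frac{1-p}{p}\cdot\frac{1}{-\log(1-r)}\right)\log N \ .$$

\begin{thm}\label{rollcall}
Let $0<p<1$ and $0<r<1$. With high probability, the roll call algorithm informs all active nodes within $\tau+O(\log\log N)$ steps.
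\end{thm}

\begin{thm}\label{lower1}
Let $0<p<1$ and $0<r<1$, and let $a(N)\to\infty$. For any algorithm, with high probability, some active node is still uninformed at time $\tau-a(N)$.
\end{thm}

The first term of $\tau$ is the branching process bound. The second term is there because an inactive node looks exactly like an unlucky one. It must therefore be called about $\frac{\log N}{-\log(1-r)}$ times, and only the $pN$ active nodes can do the calling. This term disappears both at $p=1$ and as $r\to1$. So, to first order, either kind of fault alone leaves the branching process bound attainable, while the two together do not.

We then turn to the case $p=1$, where we determine the next term as well. In the \emph{committee algorithm}, small clusters of nodes issue certificates stating that all their members are informed, and a hierarchy of committees calls the clusters whose certificates are missing. Put
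$$\tau'=\frac{\log N}{\log(1+r)}+\left(\frac{1}{\log(1+r)}+\frac{1}{-\log(1-r)}\right)\log\log N \ .$$

\begin{thm}\label{committee}
Let $p=1$ and $0<r<1$. With high probability, the committee algorithm informs all nodes within $\tau'+O\big((\log\log N)^{2/3}\big)$ steps.
\end{thm}

Finally, we show that no algorithm has a smaller coefficient of $\log\log N$.

\begin{thm}\label{lower2}
Let $p=1$ and $0<r<1$. There is a constant $C$ such that for any algorithm, with high probability, some node is still uninformed at time $\tau'-C\log\log\log N$.
\end{thm}

The coefficient in $\tau'$ is the constant of Barak's cyclic algorithm \cite[Theorem 1.2]{GG}, with $r$ in place of $p$. It reappears here one logarithm lower, and as the optimum over all algorithms. Informally, the reason is as follows. Unless they learn that a node has been informed, the others must send it order $\log N$ messages, which they can afford for about one node in $\log N$. That fraction of the nodes lose everything they send for $\frac{\log\log N}{-\log(1-r)}$ steps. Once the news is out, it takes another $\frac{\log\log N}{\log(1+r)}$ steps to reach $\log N$ nodes.

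Note that both algorithms use long messages, and that the committee algorithm relies on nodes receiving many messages at once. The lower bounds remain valid if either is restricted, but we do not claim that they are then sharp. We also leave open whether the error term in Theorem \ref{rollcall} can be reduced.

\section{Related Works}

The naive algorithm without faults was analyzed by Frieze and Grimmett \cite{FG} and Pittel \cite{Pittel}. For $p=1$ and $r<1$, Doerr, Huber and Levavi \cite{DHL} showed that it takes $(1+o(1))\big(\frac{1}{\log(1+r)}+\frac1r\big)\log N$ steps, and proved the same upper bound for its quasirandom variant. Doerr and Kostrygin \cite{DK} found its expected running time up to an additive constant. These results concern particular algorithms, and Theorem \ref{committee} removes their term $\frac1r\log N$.

Random faults of both nodes and links were studied by Pelc \cite{Pelc91} and by Chlebus, Diks and Pelc \cite{CDP}; see also the survey \cite{Pelc96}. As far as we know, this line of work determines running times only up to a constant factor. For faulty nodes with reliable links, see \cite{DDMM}, where senders learn of failures, and \cite{HBSD}, where random calls are followed by a correction phase. Adversarial losses are treated in \cite{KK}.

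The closest work is \cite{GG}, which settles the leading constant for $r=1$. From it we take the naive first phase, the comparison with independently informed nodes, and the branching process bound. The proof of Theorem \ref{lower2} uses an indistinguishability argument of the kind familiar from the coordinated attack problem \cite{VL}. Locating a few failures from the rows and columns that contain them is the idea behind array group testing \cite{PS}.

\section{Preliminaries}

The nodes are $0,\dots,N-1$. Node $0$ is active, and is the only informed node at time $0$. In step $t\geq1$, each node informed by time $t-1$ may \emph{call} one node, that is, send it a message. Let $\omega(u,t)$ be independent coins, equal to $1$ with probability $r$ and to $0$ otherwise. The message sent by $u$ in step $t$ is \emph{received} if $\omega(u,t)=1$ and its addressee is active. The addressee is then informed.

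What a node does may depend on its label, the time, the messages it has received and a random seed which is independent of the faults. The time and the seed are included in every message. Let $n$ be the number of active nodes, $k_t$ the number of informed nodes at time $t$, and $T$ the first time at which $k_t=n$. With high probability, that is, with probability tending to $1$ as $N\to\infty$, we have $|n-pN|\le N^{2/3}$. We assume that $N$ is large, and write
$$q=1-r,\qquad L=\log N,\qquad \ell=\log\log N \ .$$

Let $\mathcal F_t$ consist of the seed, the messages sent up to time $t$, and the record of which were received.

\begin{lemma}\label{posterior}
For any algorithm, given $\mathcal F_t$, the uninformed nodes are active independently, and one that has been called $c$ times is active with probability between $pq^c$ and $p$. Moreover, $\E[k_t]\le(1+pr)^t$.
\end{lemma}
\begin{proof}
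Fix the seed. A given record occurs if and only if a certain condition holds for each node $v$. This condition involves only the status of $v$ and the coins of the calls to $v$ in the record, so the conditions are independent. For an uninformed node, it says that $v$ is inactive or all $c$ of its calls were lost. Thus $v$ is active with conditional probability $\frac{pq^c}{pq^c+1-p}$, which lies in $[pq^c,p]$. In particular, each call informs a new node with conditional probability at most $pr$, so $\E[k_{t+1}]\le(1+pr)\E[k_t]$.
\end{proof}

The next lemma is a standard estimate for the growth of the naive algorithm (compare \cite{DK,GG}). Let $t_0=\lceil\log_{1+pr}N+\sqrt\ell\,\rceil$.

\begin{lemma}\label{first}
Let $I$ be the set of nodes informed after $t_0$ steps of the naive algorithm. We can couple $I$ with a set $I'$, containing each node independently with probability $p/5$, so that $I'\subseteq I$ with high probability.
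\end{lemma}
\begin{proof}
Condition on the active nodes, with $|n-pN|\le N^{2/3}$, and let $\mu=rn/N$. Consider a step that starts with $k\le n/4$ informed nodes. The number $Y$ of newly informed nodes satisfies
$$\E[Y]=(n-k)\big(1-(1-r/N)^k\big)\ge\mu k(1-2k/n) \ .$$
It is a sum of negatively correlated indicators, so $\mathrm{Var}(Y)\le\E[Y]\le k$. Call the step regular if $Y\ge\mu k(1-2k/n)-k^{2/3}$. By Chebyshev's inequality, this fails with probability at most $k^{-1/3}$.

With high probability, the calls of node $0$ alone give $k\ge\ell^{1/4}$ within $\sqrt\ell/2$ steps. From then on, a regular step multiplies $k$ by at least $1+\mu/3$. Along a run of regular steps we therefore have $\sum k^{-1/3}=o(1)$ and $\sum k/n=O(1)$. So with high probability all steps are regular until $k>n/4$. Each of them increases $\log k$ by at least $\log(1+\mu)-O(k/n+k^{-1/3})$, so there are at most $\log_{1+pr}N+O(1)$ of them.

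Hence $|I|>n/4$ with high probability. Without the conditioning, the law of $I$ is invariant under permutations fixing $0$, and this gives the coupling.
\end{proof}

\begin{lemma}\label{hit}
Let $z_1,\dots,z_j$ be distinct active nodes in a set $W$. Let $S_1,\dots,S_j$ be sets of at least $k$ nodes each, possibly overlapping. Suppose that in some step all nodes of these sets call independent uniformly random nodes of $W$. Then the probability that no $z_i$ receives a message from the corresponding $S_i$ is at most $e^{-rjk/|W|}$.
\end{lemma}
\begin{proof}
If $u$ lies in $n_u$ of the sets, the probability is $\prod_u(1-rn_u/|W|)$, and $\sum_u n_u\ge jk$.
\end{proof}

\section{The Roll Call Algorithm}

In this section $p<1$. Define
$$\rho=\frac{p}{1-p},\qquad \sigma=\rho-\frac1L,\qquad \gamma=\frac p6,\qquad K=\left\lceil\frac{\log_{1/q}N}{\rho}+\ell\right\rceil .$$
Choose a prime $Q\in[L^5,2L^5]$ and let $B=Q^2$. Divide the nodes into \emph{blocks} of size $B$, with fewer than $B$ nodes left over, and identify each block with the plane $\mathbb F_Q^2$.

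The seed gives each node $v$ an independent uniform number $\theta_v\in[0,1)$. For $1\le i\le K$, the $i$-th \emph{quota} of $v$ is
$$a_i(v)=\lfloor i\sigma+\theta_v\rfloor-\lfloor(i-1)\sigma+\theta_v\rfloor \ .$$
It has mean $\sigma$ and lies in $[0,\rho+1]$, and $\sum_i a_i(v)\ge K\sigma-1$.

Let $C$ be a large constant and $s=\lceil C\ell\rceil$. The algorithm has three phases.
\begin{itemize}
\item Phase 1: Run the naive algorithm for $t_0+s$ steps.
\item Phase 2: Every informed node in a block keeps a \emph{roll}, which starts with its own name. For $4s$ steps, it sends its roll to a uniformly random node of its block, and adds to its roll all the names it receives. After this phase the rolls do not change. Nodes that are still uninformed have empty rolls and send nothing afterwards.
\item Phase 3: This phase has $K$ steps. In step $i$, node $u$ considers the line $\Lambda$ of slope $i$ through $u$, and the set $A$ of nodes of $\Lambda$ that are on its roll. It writes down, in increasing order, the sequence in which every $v\in\Lambda\setminus A$ appears $a_i(v)$ times. If $u$ is the $j$-th smallest element of $A$, it calls the $j$-th term of the sequence, if there is one.
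\end{itemize}

We need to know that several errors in the rolls are about as unlikely as if they were independent.

\begin{lemma}\label{rolls}
Suppose that a block starts phase 2 with at least $2\gamma B$ active nodes and at least $\gamma B$ informed nodes. Let $j\le K$. Let $x_1,\dots,x_j$ be distinct active nodes of the block, and likewise $y_1,\dots,y_j$. If $C$ is large enough, the probability that for every $i$ the final roll of $y_i$ does not contain $x_i$ is at most $L^{-12j}$.
\end{lemma}
\begin{proof}
Split phase 2 into four parts of $s$ steps, and set index $i$ a goal for the end of each part:
\begin{enumerate}
\item $x_i$ is informed;
\item $x_i$ is on at least $L^3$ rolls;
\item $x_i$ is on at least $\gamma B$ rolls;
\item $x_i$ is on the roll of $y_i$.
\end{enumerate}
We claim that, given the history before a part, any $m\geq1$ specified indices that have met the earlier goals all miss the goal of this part with probability at most $L^{-52m}$. If all $j$ indices miss the last goal, then at least $j/4$ of them have their first miss in the same part. So the claim gives the bound $4\cdot2^jL^{-13j}\le L^{-12j}$.

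For parts 1 and 4, applying Lemma \ref{hit} in each step gives the bound $e^{-r\gamma ms}$, which is enough for large $C$.

For part 2, we grow disjoint sets $S_i$ of nodes whose rolls contain $x_i$, starting from $S_i=\{x_i\}$. In each step, reveal the calls of the current members one at a time. If $|S_i|<L^3$ and a message from $S_i$ is received by a node outside all the sets, add that node to $S_i$. The sets hold at most $K(L^3+1)\le\gamma B$ nodes in total, so each attempt succeeds with conditional probability at least $r\gamma$. Until they reach $L^3$, the sizes therefore dominate independent branching processes in which an individual has two children with probability $r\gamma$, and one otherwise.

In any step, such a process grows by a factor of at least $1+r\gamma/2$ with probability at least $r\gamma/2$, because its relative increment lies in $[0,1]$ and has mean $r\gamma$. It reaches $L^3$ after $O(\ell)$ such steps. By Chernoff's bound, for large $C$ it fails to do so in $s$ steps with probability at most $L^{-52}$.

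For part 3, consider just one of the indices. While $x_i$ is on fewer than $\gamma B$ rolls, each call carrying it puts it on a new roll with probability at least $r\gamma$. So, except with probability $e^{-\Omega(L^3)}$, each step multiplies the number of such rolls by at least $1+r\gamma/2$ or brings it to $\gamma B$. The goal is thus missed with probability $e^{-\Omega(L^3)}$, which is less than $L^{-52K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rollcall}]
The algorithm takes $t_0+5s+K=\tau+O(\ell)$ steps. With high probability, the following hold at the end of phase 1.
\begin{enumerate}
\item[(a)] Every block has at least $3\gamma B$ active nodes and at least $\gamma B$ informed nodes.
\item[(b)] All active leftover nodes are informed.
\item[(c)] For every $i\le K$ and every line of slope $i$, the number of active nodes on the line is at least $\rho+2$ plus the sum of the $i$-th quotas of its inactive nodes.
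\end{enumerate}
Indeed, (a) follows from Lemma \ref{first} and Chernoff's bound. In the last $s$ steps of phase 1, an active leftover node is missed with probability at most $e^{-r\gamma s}$, and this gives (b) for large $C$. In (c), the number of active nodes minus the sum of the quotas is a sum of $Q$ independent bounded terms, each of mean at least $p-(1-p)\sigma=(1-p)/L$. By Hoeffding's inequality, a given line fails with probability $e^{-\Omega(Q/L^2)}=e^{-\Omega(L^3)}$.

Condition on the active nodes, the quotas and phase 1, and assume (a)--(c). Fix an active node $v$ that is not yet informed. Consider the modified run in which all messages to $v$ are discarded, and let $c$ be the number of calls to $v$ in its third phase. The real run agrees with the modified one until $v$ is informed, and the modified run does not use the coins of the calls to $v$. Hence $v$ remains uninformed with probability at most $\E[q^c]$.

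Let $\Lambda_i$ be the line of slope $i$ through $v$. Call it \emph{clean} if, in the modified run, every active node of $\Lambda_i\setminus\{v\}$ has all the active nodes of $\Lambda_i\setminus\{v\}$ on its roll. Neither $v$ nor any inactive node appears on a roll. So on a clean line all these nodes compute the same set $A$ and the same sequence. By (c), the sequence has length at most $|A|$, so $v$ is called $a_i(v)$ times in step $i$. If $Z$ of the $K$ lines are not clean, we get
$$c\ge K\sigma-1-(\rho+1)Z \ .$$

The lines $\Lambda_i$ meet only at $v$, since $K<Q$. Apply Lemma \ref{rolls} with $v$ regarded as inactive, and take a union bound over one pair of nodes from each line. We find that any $j$ specified lines are all unclean with probability at most $(Q^2L^{-12})^j\le L^{-j}$. Let $\beta=q^{-\rho-1}$. Expanding $\beta^Z=(1+(\beta-1))^Z$ gives $\E[\beta^Z]\le(1+\beta/L)^K=O(1)$. Since $K\sigma\ge\log_{1/q}N+\rho\ell-O(1)$,
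$$\E[q^c]\le q^{K\sigma-1}\,\E[\beta^Z]=O\big(q^{\rho\ell}/N\big)=o(1/N) \ .$$
A union bound over $v$ completes the proof.
\end{proof}

\section{The Committee Algorithm}

In this section $p=1$. There is time to pass the news about a node to only $L^{1+o(1)}$ others. Order $L$ of them have to call it if the news does not come, so each can look after very few suspect nodes. Somewhere in the network, however, many nodes will fall silent together. The hierarchy below shares out the work in such places.

Define
$$d=\lceil\ell^{1/3}\rceil,\qquad h=4^d,\qquad b=4\lceil e^{\ell^{2/3}}\rceil,\qquad g=\lceil8b^2hL/r\rceil,\qquad D=gh^{d+2},$$
and for $0\le i\le d$ let $g_i=gh^{d-i}$ and $D_i=D^{2^i}$. Note that $2^d$ grows faster than any power of $\ell$, and that
\begin{equation}\label{sizes}
\log D=\ell+O(\ell^{2/3}),\qquad \log D_d=o(h),\qquad hD_d=N^{o(1)},\qquad (b/4)^d\ge L \ .
\end{equation}

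Partition the nodes into \emph{clusters} of size $h$ or $h+1$, so that the number $M$ of clusters is a multiple of $D_d$. This is possible because $hD_d=N^{o(1)}$. Group the clusters into \emph{cells of level $d$}, each with $D_d$ clusters. Recursively, arrange the clusters of each cell of level $i+1$ in a $D_i\times D_i$ square. The rows and columns of the square are cells of level $i$, and we call them its \emph{children}. The cells thus form a forest, and each cluster lies in $2^d$ cells of level $0$.

Give every cell of level $i$ a \emph{committee} of $g_i$ nodes, and give every cell of level $0$ also a \emph{pool} of $D$ nodes. These nodes may be anywhere in the network, and need not be informed in advance. There are at most $2^{d+1}M/D$ cells, each needing at most $2D$ nodes, and $2^{d+2}M\le N$. So we can take all the committees and pools to be disjoint.

Let
$$s=\left\lceil\log_{1/q}D+\ell^{2/3}\right\rceil,\qquad s'=\left\lceil\frac{\log D}{\log(1+r-1/\ell)}\right\rceil=\log_{1+r}D+O(1) \ .$$
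The algorithm has five phases.
\begin{itemize}
\item Phase 1: Run the naive algorithm for $t_0$ steps.
\item Phase 2: In each of $s$ steps, the seed provides a fresh uniformly random permutation $\pi$ of each cluster. Every informed member $x$ sends $\pi(x)$ the names of the members that it knows to be informed, including itself.
\item Phase 3: For each cell of level $0$ containing a given cluster, $2^d$ members of the cluster are assigned distinct nodes in the pool of that cell. Different cells use different members. In one step, every such member that knows its whole cluster to be informed sends a \emph{certificate} of the cluster to its assigned node. Then, for $s'$ steps, every pool node that holds certificates sends copies of all of them to a uniformly random node of its pool.
\item Phase 4: This phase has steps $0,\dots,d$. In step $0$, every pool node that holds certificates sends them to a uniformly random member of the committee of its cell. A committee member at level $0$ is \emph{satisfied} if it has now received certificates of all but fewer than $b$ clusters of its cell. Its \emph{list} consists of the nodes of the missing clusters.

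In step $i\ge1$, every satisfied member at level $i-1$ sends a \emph{report}, naming its cell, to a uniformly random member of the parent committee. A member at level $i$ is satisfied if it has received reports from all but fewer than $b$ rows, and from all but fewer than $b$ columns. Its list consists of the nodes of the clusters that lie in both a missing row and a missing column.
\item Phase 5: In one step, every satisfied member with a nonempty list calls a uniformly random node of its list.
\end{itemize}
A satisfied member has received a message, so it is informed, and its list has at most $2b^2h$ nodes. Call a cell \emph{good} if at least half of its committee is satisfied, and \emph{bad} otherwise.

\begin{lemma}\label{trace}
Suppose that $v$ is uninformed at the end of phase 4, and that the cell of level $d$ containing its cluster is good. Then $v$ is on the lists of at least $g/2$ satisfied members.
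\end{lemma}
\begin{proof}
No certificate of the cluster of $v$ was issued. Start from a satisfied member of the cell of level $d$. If $v$ is not on its list, then it received a report from a satisfied member of the row or of the column containing the cluster of $v$. Move to that member, and repeat. At level $0$, every satisfied member of a cell containing this cluster has $v$ on its list, so we end at a satisfied member with $v$ on its list. Each member sends at most one report, so the endpoint determines the starting point. There are at least $g/2$ starting points.
\end{proof}

It remains to show that all cells of level $d$ are good. Fix the random choices and the coins of every node in every step after phase 1. Enlarging the informed set at the start of phase 2 can then only add names, certificates and satisfied members. So, in the next three lemmas, we start phase 2 from the set $I'$ of Lemma \ref{first}. Different clusters then behave independently in phase 2.

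Call a cluster \emph{ready} if at the end of phase 2 every member knows that all members are informed.

\begin{lemma}\label{ready}
A cluster is ready with probability at least $1-1/D$.
\end{lemma}
\begin{proof}
Let $h'\in\{h,h+1\}$ be the size of the cluster. Suppose that some fact is known to a set $A$ of $k$ members, with $0<k<h'$. Then $|\pi(A)\setminus A|$ is hypergeometric, with mean $\mu=k(h'-k)/h'\ge\frac12\min(k,h'-k)$ and variance $\mu^2/(h'-1)$. It is therefore at least $\mu/2$ with probability at least $1-5/h$.

There is a constant $c>0$ such that $\P(\mathrm{Bin}(m,r)\ge cm)\ge r$ for all $m\ge1$. This follows from the law of large numbers for large $m$, and from $\P(\mathrm{Bin}(m,r)\ge1)\ge r$ for bounded $m$. Call a step \emph{productive} if at least $\frac c4\min(k,h'-k)$ new members learn the fact. Whatever the past, a step is unproductive with probability at most $q+5/h$. After $J=O(\log h)=O(d)$ productive steps, the whole cluster knows the fact.

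The cluster has no informed member at the start with probability at most $(4/5)^h$. Otherwise, fix a member $x$. Follow first the spread of the original information until all members have it, and then the spread of the fact that $x$ is informed. Count all later steps as productive. If the two are not complete after $s$ steps, then at least $s-2J$ steps were unproductive. By a union bound over $x$, the cluster fails to be ready with probability at most
$$(4/5)^h+(h+1)\binom{s}{2J}(q+5/h)^{s-2J}\le(4/5)^h+q^se^{O(d\log\ell)} \ ,$$
where we used $s=O(\ell)=o(h)$. This is $o(1/D)$, since $d\log\ell=o(\ell^{2/3})$.
\end{proof}

\begin{lemma}\label{copies}
Condition on phase 2, and fix a ready cluster and a cell of level $0$ containing it. With probability $1-o(D^{-3})$, at least $hg_0$ nodes of the pool of this cell hold the certificate of the cluster at the end of phase 3.
\end{lemma}
\begin{proof}
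After the first step of phase 3 there are at least $r2^{d-1}$ holders, except with probability $e^{-\Omega(2^d)}$. While there are fewer than $hg_0=D/h$ holders, each call by a holder creates a new one with conditional probability at least $r(1-1/h)\ge r-\frac1{2\ell}$. By Hoeffding's inequality, a step that starts with $k$ holders multiplies their number by at least $1+r-1/\ell$, or brings it to $D/h$, except with probability $e^{-k/(2\ell^2)}$. By the choice of $s'$, the total probability of failure is at most $(s'+1)e^{-\Omega(2^d/\ell^2)}=o(D^{-3})$.
\end{proof}

\begin{lemma}\label{good}
A cell of level $d$ is bad with probability at most $N^{-2}$.
\end{lemma}
\begin{proof}
We first consider a committee at level $i$ in step $i$ of phase 4. Suppose that we are given at most $D_d$ sets, each consisting of at least $hg_i/2$ nodes that call this committee. Let $j=\lceil g_i/2\rceil$. Take a union bound over $j$ members and over one set for each. By Lemma \ref{hit} and \eqref{sizes}, the probability that $j$ or more members each hear nothing from some set is at most
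\begin{equation}\label{sample}
2^{g_i}\big(D_de^{-rh/2}\big)^j\le e^{-g_i}\le N^{-4} \ .
\end{equation}

Let $f_i$ be the largest probability that a cell of level $i$ is bad. By Lemma \ref{ready} and independence, a cell of level $0$ has $b$ or more clusters that are not ready with probability at most $\binom DbD^{-b}\le1/b!$. Apply Lemma \ref{copies} to its ready clusters, and then \eqref{sample} to the sets of holders of their certificates. This gives
$$f_0\le1/b!+o(D^{-2})+N^{-4}\le D^{-2} \ .$$

Now take a cell of level $i+1$. Its rows consist of disjoint sets of clusters, and they and their descendants use disjoint committees and pools. Hence the rows are bad independently of one another, and the same holds for the columns. A good child has at least $g_i/2=hg_{i+1}/2$ satisfied members. If fewer than $b$ rows and fewer than $b$ columns are bad, then every member that hears from all the good children is satisfied. By \eqref{sample},
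$$f_{i+1}\le2(D_if_i)^b+N^{-4} \ .$$

Let $\phi_i=\max\big(D^{-2(b/4)^i},N^{-2}\big)$. Then $\phi_i\le D_i^{-2}$ and $\phi_i^{b/4}\le\phi_{i+1}$. We have $f_0\le\phi_0$, and $f_i\le\phi_i$ implies
$$f_{i+1}\le2\phi_i^{b/2}+N^{-4}\le3\phi_{i+1}^2\le\phi_{i+1} \ .$$
Finally, $\phi_d=N^{-2}$ because $(b/4)^d\ge L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{committee}]
By \eqref{sizes}, the algorithm takes $t_0+s+s'+d+3=\tau'+O(\ell^{2/3})$ steps. By Lemmas \ref{first} and \ref{good}, with high probability all cells of level $d$ are good. Condition on the first four phases and assume this. By Lemma \ref{trace}, a node that is still uninformed is on at least $g/2$ lists, each of size at most $2b^2h$. It is therefore missed in phase 5 with probability at most $e^{-rg/(4b^2h)}\le N^{-2}$. A union bound over the nodes completes the proof.
\end{proof}

\section{The Lower Bounds}

When $p<1$, it is enough to count calls.

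\begin{proof}[Proof of Theorem \ref{lower1}]
We may assume that $a=a(N)\le\ell$. Let $\rho=p/(1-p)$, $t_1=\lfloor\log_{1+pr}N\rfloor$ and $t=\lfloor\tau-a\rfloor$. By Lemma \ref{posterior}, the expected number of calls up to time $t_1$ is $O(N)$, so with high probability there are at most $\sqrt aN$ of them. In every later step there are at most $n$ calls, and $t-t_1\le\rho^{-1}\log_{1/q}N-a+1$.

Let $U$ be the set of uninformed nodes at time $t$, including the inactive ones, and let $c_v$ be the number of calls to $v$ so far. With high probability $n\le pN+N^{2/3}$, so that $|U|\ge(1-p)N-N^{2/3}$ and
$$\frac1{|U|}\sum_{v\in U}c_v\le\frac{\sqrt aN+n(t-t_1)}{|U|}\le\log_{1/q}N-\frac{\rho a}2 \ .$$
By convexity, we then have $\sum_{v\in U}q^{c_v}\ge\frac{|U|}Nq^{-\rho a/2}\to\infty$. By Lemma \ref{posterior},
$$\P(T\le t\mid\mathcal F_t)\le\exp\Big(-p\sum_{v\in U}q^{c_v}\Big) \ .$$
The right hand side tends to $0$ in probability, so $\P(T\le t)\to0$.
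\end{proof}

From now on $p=1$. We show that if the news about a node does not spread widely, then changing a few coins hides from everyone else that it was never informed. Define
$$t_1=\lfloor\log_{1+r}N-\log\ell\rfloor,\qquad s_1=\lfloor\log_{1/q}(L/\ell^2)\rfloor,\qquad s_2=\lfloor\log_{1+r}(L/\ell)\rfloor,$$
and let $t_2=t_1+s_1+s_2$, so that $t_2=\tau'-O(\log\ell)$. By Lemma \ref{posterior}, with high probability the set $U$ of nodes uninformed at time $t_1$ has size at least $N/2$. Condition on $\mathcal F_{t_1}$ and assume this. The run up to time $t_2$ is now a function of the coins $\omega=(\omega(u,t))_{t_1<t\le t_2}$, and the bounds below are uniform in the conditioning.

For $v\in U$, let $C_v(t_1)=\{v\}$. Obtain $C_v(t)$ from $C_v(t-1)$ by adding every node that receives a message from $C_v(t-1)$ in step $t$. Let $F_v$ be the set of pairs $(u,t)$, with $t_1<t\le t_2$, such that $u\in C_v(t-1)$ or $u$ calls $v$ in step $t$. Note that $|C_v(t_2)|\le|F_v|+1$. Call $v$ \emph{fragile} if
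$$|F_v|\le m:=\left\lfloor\frac{L}{2\log(2/q)}\right\rfloor ,$$
and let $X$ be the number of fragile nodes.

\begin{lemma}\label{few}
$\E\big[X\mathbf 1_{\{T\le t_2\}}\big]\le(m+1)\sqrt N$.
\end{lemma}
\begin{proof}
Let $\omega^v$ be obtained from $\omega$ by setting all coins in $F_v$ to $0$. Here and below, $C_v$ and $F_v$ are computed from $\omega$. We claim that under $\omega^v$ the node $v$ receives nothing, and that every node outside $C_v(t)$ has the same history up to time $t$ under $\omega$ and $\omega^v$.

Assume this at time $t-1$. The nodes outside $C_v(t-1)$ then send the same messages in step $t$ of both runs. Those addressed to $v$ are lost under $\omega^v$, and the others have the same fate in both runs. The messages from $C_v(t-1)$ are all lost under $\omega^v$, while under $\omega$ they are received only in $C_v(t)$. This proves the claim.

Suppose now that $T\le t_2$ under $\omega$ and that $v$ is fragile. By the claim, the nodes uninformed at time $t_2$ under $\omega^v$ include $v$, and there are at most $m+1$ of them. Also, $\P(\omega)\le q^{-m}\P(\omega^v)$.

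The pairs of $F_v$ that belong to step $t$ are determined by the coins of earlier steps. Hence $\omega$ can be reconstructed, step by step, from $v$, $\omega^v$ and the sequence of values of $\omega$ on $F_v$, ordered by time and then by label. We may pad this sequence with zeros to length $m$.

So a given configuration $\omega'$ equals $\omega^v$ for at most $m+1$ choices of $v$, and for at most $2^m$ choices of $\omega$ for each $v$, among the pairs $(\omega,v)$ with $T\le t_2$ and $v$ fragile. Summing $\P(\omega)$ over these pairs gives
$$\E\big[X\mathbf 1_{\{T\le t_2\}}\big]\le(m+1)(2/q)^m\sum_{\omega'}\P(\omega')\le(m+1)\sqrt N \ . \qedhere$$
\end{proof}

\begin{lemma}\label{many}
With high probability, $X\ge N/L$.
\end{lemma}
\begin{proof}
Let $V$ be the set of $v\in U$ such that $\omega(v,t)=0$ for all $t_1<t\le t_1+s_1$. These events are independent and have probability $q^{s_1}\ge\ell^2/L$. So $|V|\ge N\ell^2/(4L)$ with high probability. Condition on the coins of these $s_1$ steps.

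For $v\in V$ we have $C_v(t)=\{v\}$ up to time $t_1+s_1$. In each later step, the expected size of $C_v$ grows by a factor of at most $1+r$. Hence
$$\E\Big[\sum_{t=t_1+1}^{t_2}|C_v(t-1)|\Big]\le s_1+\frac{(1+r)^{s_2}}r=O(L/\ell) \ .$$
By Markov's inequality, the sum exceeds $m/2$ with probability $O(1/\ell)$. So with high probability it exceeds $m/2$ for at most a quarter of the nodes of $V$.

At most $N(s_1+s_2)$ calls are made between times $t_1$ and $t_2$. Therefore the number of nodes called more than $m/2$ times in this period is $O(N\ell/L)=o(|V|)$. All remaining nodes of $V$ are fragile, so $X\ge|V|/2\ge N/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower2}]
By Lemmas \ref{few} and \ref{many},
$$\P(T\le t_2)\le\P(X<N/L)+\frac LN(m+1)\sqrt N\longrightarrow0 \ ,$$
and $t_2\ge\tau'-C\log\log\log N$ for a constant $C$ depending only on $r$.
\end{proof}

\end{document}
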